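# Box Coresets: Near-Exact Clustering of Relational Data with Polynomially Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database can count and average the join results in an axis-parallel box without computing the join. The grid coreset of Rk-means exploits this, but it has up to $k^m$ cells for $m$ groups of features and guarantees only a factor of $9$. We show that every data set, in any dimension, can be partitioned into $k^{O(1/\varepsilon^2)}$ boxes such that, for every choice of $k$ centers, assigning whole boxes to centers costs at most $1+\varepsilon$ times the nearest-center assignment. The same summary preserves the Wasserstein distance to every measure with $k$ atoms. The exponent is optimal up to a constant factor for every $k\ge2$, even among partitions into cells of arbitrary shape. For acyclic joins and fixed $\varepsilon$, the boxes can be found in polynomial time, and the resulting clusters can be queried exactly. It also follows that $k^{\Theta(1/\varepsilon^2)}$ leaves are necessary and sufficient for a decision tree to describe a $(1+\varepsilon)$-optimal $k$-means clustering.

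## 1. Introduction

The data matrix defined by a join can be exponentially larger than the tables it comes from. Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich [1] showed how to cluster it without building it. Their algorithm, Rk-means, clusters $m$ groups of features separately, forms the grid of the resulting centers, and counts the join results in each grid cell. Given an exact solver for the weighted grid, it is a $9$-approximation. They chose a grid because its cells can be weighted inside the database, and they pointed out that weighting other summaries was an open problem.

Later algorithms find better centers, or find them faster [3, 4, 5]. An analyst, however, usually wants the clusters too. Suppose she has clustered the join of a retailer's products, stores and sales. Her next query is likely to be:

```sql
SELECT cluster, COUNT(*), AVG(price)
FROM product NATURAL JOIN sales NATURAL JOIN store
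GROUP BY cluster;
```

If `cluster` means the nearest center, this query is intractable when the schema is part of the input. Even on acyclic joins, the counts are #P-hard to compute for two centers and NP-hard to approximate within any factor for three [3]. If each cluster is a union of a few boxes, then `cluster` is a `CASE` expression of range predicates, and the query is easy.

This raises the question of how many boxes are needed to cluster with almost no loss. We prove that the answer is
$$k^{\Theta(1/\varepsilon^2)}$$
for a loss of $1+\varepsilon$, regardless of the number of rows, tables or features. The result has three parts.

First, one partition of this size serves *all* sets of $k$ centers, even when the cluster masses are prescribed (Theorem 3.9). We call it a *box coreset*. Running a $\gamma$-approximation on it gives a $(1+\varepsilon)\gamma$-approximation for the data.

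Second, the partition can be built from box aggregates and any constant-factor solution. On acyclic joins this takes polynomial time for fixed $\varepsilon$ (Theorem 4.1).

Third, the size cannot be improved beyond the constant in the exponent (Theorem 5.1). This remains true if cells of any shape are allowed. It also remains true if the boxes only have to describe one near-optimal $k$-clustering.

## 2. Background and related work

### 2.1 Database queries and boxes

A *box* is a product of intervals. A *threshold tree* is a binary decision tree with tests $x_j\le\theta$ or $x_j<\theta$, so its leaves partition $\mathbb R^d$ into boxes. A *box aggregate* returns the number of data points in a box, together with their sums of $x_j$ and $x_j^2$ for every $j$.

On a join, a box is imposed by filtering each table. The InsideOut algorithm [2] then evaluates a box aggregate in time $\tilde O(N^{\mathsf{fhtw}})$, up to factors polynomial in the query size. Here $N$ is the size of the largest table and $\mathsf{fhtw}$ is the fractional hypertree width, which is $1$ for acyclic joins.

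### 2.2 Coresets for clustering

Exponential grids give coresets of size exponential in $d$ [7]. Feldman, Schmidt and Sohler [8] and Barger and Feldman [9] obtain dimension-free summaries of size $k^{\mathrm{poly}(1/\varepsilon)}$ from the centroids of a partition and an additive offset. We use the same form of summary. Their cells come from $k$-means solutions, so weighting them on a join meets the hardness above. Coresets obtained by sampling are much smaller, but they do not partition the data.

For joins, Moseley, Pruhs, Samadian and Wang [3] give a polynomial-time constant-factor approximation. Chen et al. [6] construct coresets with additive error. Esmailpour and Sintos [4] reach the factor $(1+\varepsilon)\gamma$ for a fixed number of attributes, and give faster algorithms in [5].

### 2.3 Other related work

Clustering by threshold trees was introduced as *explainable clustering* in [10]. With $k$ leaves, the loss for $k$-means can be $\Omega(k)$ [11]. Frost, Moshkovitz and Rashtchian [12] asked for accurate trees with $k$ labels and more than $k$ leaves. The strongest published dimension-free guarantee we know of for this problem is the following. We use it only on sets of $O(\log k)$ centers.

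**Fact 2.1** (Makarychev and Shan [13]). *Given a set $Z$ of $S\ge3$ points, one can sample in polynomial time a threshold tree $T$ with labels in $Z$ and $O(S)$ leaves in expectation, such that every $x$ satisfies $\mathbf E|x-T(x)|^2\le O(\log^2S\log\log S)\operatorname{dist}(x,Z)^2$.*

Several of our tools have earlier sources. The telescoping of entropy in Lemma 3.3 is that of the pinning lemma [14, 15]. Lemma 3.2 does for threshold cuts what the relation between information and mean squared error does for Gaussian observations [16, 17]. Proposition 3.6 uses length-squared sampling [18], and its error has the form used for lightweight coresets [19]. Lemma 3.7 combines weighted majority [20] with the median pivots and overlapping cuts of [13].

## 3. Box coresets and optimal transport

The data is a finitely supported probability measure $P$ on $\mathbb R^d$, and $X\sim P$. We write $\mathbb E$ for expectation over $X$ and $\mathbf E$ for expectation over the choices of an algorithm. The symbol $\lesssim$ hides absolute constants. Throughout, $k\ge2$ and $0<\varepsilon\le1/2$. Put
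$$L(P,C)=\mathbb E\operatorname{dist}(X,C)^2,\qquad \mathrm{OPT}=\min_{|C|\le k}L(P,C),\qquad \operatorname{Var}X=\mathbb E|X-\mathbb EX|^2 .$$
The squared Wasserstein distance $\mathsf W_2^2(P,M)$ is the least mean squared distance over all couplings of $P$ and $M$.

For a finite partition $\mathcal B$, let $\bar X=\mathbb E[X\mid\mathcal B]$ be the centroid of the cell containing $X$. Let $\bar P$ be the law of $\bar X$, and let $\Delta=\mathbb E|X-\bar X|^2$. The cheapest assignment of whole cells to the centers $C$ costs
$$L_{\mathcal B}(C)=\sum_{B\in\mathcal B}\min_{c\in C}\mathbb E\big[|X-c|^2;X\in B\big]=L(\bar P,C)+\Delta .$$

**Definition 3.1.** A partition into boxes is a *$(k,\varepsilon)$-box coreset* if every probability measure $M$ with at most $k$ atoms satisfies
$$\mathsf W_2^2(P,M)\le \mathsf W_2^2(\bar P,M)+\Delta\le(1+\varepsilon)\mathsf W_2^2(P,M).\tag{1}$$

The first inequality always holds: transport each cell in the same proportions as its centroid. Minimizing (1) over the masses of $M$ gives
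$$L(P,C)\le L_{\mathcal B}(C)\le(1+\varepsilon)L(P,C)\qquad\text{whenever }|C|\le k.\tag{2}$$

> **Algorithm 1: construction of a box coreset**
>
> **Input:** $P$, $k$, $\varepsilon$, and $k$ centers $Z$ with $L(P,Z)=O(\mathrm{OPT})$.
>
> 1. Build a tree from $Z$ that leaves $O(\log k)$ candidate centers in each leaf (Lemma 3.7).
> 2. Refine its leaves so that $\Delta=O(\mathrm{OPT})$ in expectation (Proposition 3.8).
> 3. Refine every resulting cell by the random tree of Proposition 3.6.
> 4. Return the boxes, their masses and centroids, and $\Delta$.

We analyze step 3 first. Whenever a construction is applied inside a cell, it is applied to the conditional law of $X$ in that cell. Cells of mass zero are left alone.

**Convex test functions.** A *$k$-piece function* is a function $f=\max_{i\le k}\ell_i$, given by its affine pieces $\ell_i(x)=\langle x,v_i\rangle+b_i$. For $\alpha\ge0$ define
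$$f_\alpha(x)=\max_i\big(\ell_i(x)-\alpha|v_i|^2\big),\qquad D_\alpha(f)=\mathbb Ef_\alpha(X)-\mathbb Ef(\bar X).$$
The defect $D_\alpha(f)$ is a sum of contributions from the cells. By Jensen's inequality, refining the partition cannot increase it. Taking $f=0$ shows that $\sup_fD_\alpha(f)\ge0$.

Let $u_i=v_i/|v_i|$, with $u_i=0$ if $v_i=0$. Completing the square gives
$$f_{\alpha+\varepsilon}(x)\le f_\alpha(y)+\frac1{4\varepsilon}\max_i\langle x-y,u_i\rangle^2.\tag{3}$$
Let $a=a(X)\in[k]$ be an index attaining $f_\varepsilon(X)$. Then
$$f_\varepsilon(X)-f(\bar X)\le\langle X-\bar X,v_a\rangle-\varepsilon|v_a|^2 .$$
Conditioning on $(\mathcal B,a)$ before completing the square yields
$$D_\varepsilon(f)\le\frac1{4\varepsilon}\,\mathbb E\big|\mathbb E[X\mid\mathcal B,a]-\bar X\big|^2.\tag{4}$$

So we want cells in which learning a $k$-valued label barely moves the centroid. The next lemma gives a density of cuts, independent of the label, that reveals information about any label that does move it. Write $\mathrm{kl}(q'\|q)$ for the relative entropy of two Bernoulli laws.

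**Lemma 3.2.** *Let $Y$ be a finitely supported real random variable with mean $\mu$ and variance $\sigma^2$. Put $q(\theta)=\Pr[Y>\theta]$, $p=\min(q,1-q)$, and*
$$\lambda(\theta)=\frac{\sigma+|\theta-\mu|}{\ln(e/p(\theta))},$$
*with $\lambda=0$ where $p=0$.*

*(a) $\int\lambda\,p\ln(e/p)\,d\theta\le\frac32\sigma^2$.*

*(b) If $Y'$ takes values in the support of $Y$ and $q'(\theta)=\Pr[Y'>\theta]$, then*
$$(\mathbb EY'-\mu)^2\lesssim\int\lambda\,\mathrm{kl}(q'\|q)\,d\theta .$$

*Proof.* Assume $\sigma>0$. For (a), use $p\le q$ to the right of $\mu$ and $p\le1-q$ to the left. The integral is at most $\sigma\mathbb E|Y-\mu|+\sigma^2/2$.

For (b), let $I$ be the integral on the right. Where $p=0$ we have $q'=q$, so we consider only $p>0$. Let $p'$ be the probability under $Y'$ of the side of $\theta$ that has probability $p$ under $Y$. Then $|\mathbb EY'-\mu|\le\int|p'-p|$, and
$$\mathrm{kl}(q'\|q)\ge p'\ln(p'/p)-p'+p\ge(\sqrt{p'}-\sqrt p)^2.$$

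Let $\Theta=\{\theta:p'>e^{3/2}\sqrt p\}$. On $\Theta$ we have $|p'-p|\le p'$ and $\mathrm{kl}\ge\frac12p'\ln(e/p)$. Among functions with values in $[0,1]$ and a given integral, the indicator of an interval centered at $\mu$ has the least integral against $|\theta-\mu|$. Hence
$$\Big(\int_\Theta p'\Big)^2\le4\int_\Theta|\theta-\mu|\,p'\le8I .$$

Outside $\Theta$ we have $|p'-p|\le\sqrt{\mathrm{kl}}\,(\sqrt{p'}+\sqrt p)\lesssim p^{1/4}\sqrt{\mathrm{kl}}$. By Cauchy–Schwarz,
$$\Big(\int_{\Theta^c}|p'-p|\Big)^2\lesssim I\int\frac{\sqrt p\,\ln(e/p)}{\sigma+|\theta-\mu|}\,d\theta .$$
Now $\sqrt p\ln(e/p)\le2p^{1/4}$, and Chebyshev's inequality gives $p\le4\sigma^2/(\sigma+|\theta-\mu|)^2$. The last integral is therefore $\lesssim\int_0^\infty\sigma^{1/2}(\sigma+t)^{-3/2}dt=2$. ∎

**Approximation analysis.** In Lemmas 3.3–3.5 we assume $d\le(k/\varepsilon)^4$. Proposition 3.6 removes this assumption. We use repeatedly that $(k/\varepsilon)^{O(\ln(1/\varepsilon))}\le k^{O(1/\varepsilon^2)}$.

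**Lemma 3.3.** *Suppose $P$ is supported in $[-1,1]^d$. There is a random threshold tree with at most $k^{O(1/\varepsilon^2)}$ leaves such that, for every $k$-piece function $f$,*
$$\mathbf E\,D_\varepsilon(f)\lesssim\varepsilon(1+\mathbb E|X|^2).$$

*Proof.* The tree has two stages, and neither depends on $f$.

*Stage 1: estimating the norm.* Let $\nu=\lceil24\ln(1/\varepsilon)\rceil$. Draw independent tests "$|x_j|>\sqrt U$", with $j$ uniform in $[d]$ and $U$ uniform in $[0,1]$. Each test takes two cuts and succeeds on $x$ with probability $\pi=|x|^2/d$.

Stop at the $\nu$th success or after $\nu d$ tests, whichever comes first. If $\tau$ tests were made, put $r(x)=2\nu d/\tau\in[2,2d]$. A leaf is determined by the positions and signs of the successes, so there are at most $(2\nu d+1)^\nu$ leaves.

If $\pi>0$, the untruncated time $\tau^*$ of the $\nu$th success is negative binomial and satisfies $\mathbf E[1/(\tau^*-1)]=\pi/(\nu-1)$. The event $r(x)<|x|^2$ requires fewer than $\nu$ successes in $\lfloor2\nu/\pi\rfloor$ trials. The mean number of successes in these trials is at least $3\nu/2$, so this event has probability at most $e^{-\nu/12}\le\varepsilon^2$. Thus, for all $x$,
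$$\mathbf E\,r(x)\le2+4|x|^2,\qquad \mathbf E\,(|x|^2-r(x))_+\le\varepsilon^2|x|^2.\tag{5}$$

*Stage 2: random cuts.* Condition $P$ on a leaf of stage 1, where $r$ is constant. Put
$$H=c\,\varepsilon^{-2}\ln k,\qquad n=\lceil dH/r\rceil\le2dH/r\le dH,\qquad J=\ln(dH/\varepsilon^2).$$
Choose the absolute constant $c\ge1$ so large that $H\ge J\ln(1/\varepsilon^2)$. This is possible because $J=O(\ln(k/\varepsilon))+\ln c$.

Call a cell $B$ *large* if $\mathbb E[|X|^2\mid B]>2r$, *rare* if $P(B)<e^{-3H}$, and *active* if it is neither. Perform $n$ rounds. In each round, every active cell $B$ draws $j\in[d]$ and $\theta\in[-1,1]$ uniformly. It is cut at $x_j=\theta$ with probability $\lambda_{B,j}(\theta)/3$, where $\lambda_{B,j}\le3$ is the function of Lemma 3.2 for $X_j$ given $B$. The cut $(j,\theta)$ therefore has density $\lambda_{B,j}(\theta)/(6d)$.

At most $e^{3H}$ cells are active in a round, so this stage has at most $1+ne^{3H}$ leaves. This proves the size bound.

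*Inactive cells carry little variance.* Let $B_t$ be the cell containing $X$ after $t$ rounds, and put $\xi_t=\ln\big(P(B_t)/P(B_{t+1})\big)\ge0$. Given the tree so far and $B_t$, the point $X$ has law $P(\cdot\mid B_t)$. The binary entropy of $p$ is at most $p\ln(e/p)$. By Lemma 3.2(a), the conditional mean of $\xi_t$ is therefore at most $\frac1{6d}\cdot\frac32\cdot2r=r/(2d)$.

The probability that some $\xi_t$ exceeds $J$ is at most $ne^{-J}\le\varepsilon^2$. Using $e^y\le1+2y$ on $[0,1]$, we also have
$$\mathbf E\mathbb E\exp\Big(\sum_{t<n}\min(\xi_t,J)/J\Big)\le e^{2H/J}.$$
So $B_n$ is rare with probability at most $\varepsilon^2+e^{-H/J}\le2\varepsilon^2$.

A cell that is not large has variance at most $2r$. A large cell has variance at most $\mathbb E[|X|^2\mid B]\le2\mathbb E[(|X|^2-r)_+\mid B]$. Inactive cells never change, so for every $t\le n$,
$$\mathbf E\mathbb E\big[\operatorname{Var}(X\mid B_t);B_t\text{ inactive}\big]\le4\varepsilon^2r+2\mathbb E(|X|^2-r)_+ .\tag{6}$$

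*Active cells reveal the label.* Fix $f$, let $a$ be as in (4), and put
$$g(B)=\sum_iP(a=i\mid B)\,\big|\mathbb E[X\mid B,a=i]-\mathbb E[X\mid B]\big|^2\le\operatorname{Var}(X\mid B).$$
A cut of $B$ lowers the conditional entropy of $a$ by $\sum_iP(a=i\mid B)\,\mathrm{kl}(q_i\|q)$. Here $q$ and $q_i$ are the probabilities of $X_j>\theta$ given $B$ and given $(B,a=i)$.

Apply Lemma 3.2(b) to every $i$ and $j$. One round in an active cell lowers this entropy by $\gtrsim g(B)/d$ in expectation. The entropy starts at no more than $\ln k$. Hence some $t<n$ satisfies
$$\mathbf E\mathbb E[g(B_t);B_t\text{ active}]\lesssim\frac{d\ln k}n\le\varepsilon^2r .$$

By (4) and (6), the partition after that round has expected defect $\lesssim\varepsilon r+\varepsilon^{-1}\mathbb E(|X|^2-r)_+$. Later rounds cannot increase the defect. Averaging over stage 1 and using (5) completes the proof. ∎

Next we move the quantifier over $f$ inside the expectation. The idea is to run independent copies of the tree in many boxes of small mass.

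**Lemma 3.4.** *Suppose $P$ is supported in $[-1,1]^d$. There is a random threshold tree with at most $k^{O(1/\varepsilon^2)}$ leaves such that*
$$\mathbf E\sup_fD_\varepsilon(f)\lesssim\varepsilon(1+\mathbb E|X|^2).$$

*Proof.* We first restrict $f$ to a finite family. If $|v_i|>2\sqrt d/\varepsilon$, then $\ell_i(x)-\varepsilon|v_i|^2\le\ell_i(y)$ for all $x,y$ in the cube. Replace such a piece by the constant $\min_y\ell_i(y)$. On the cube, $f$ does not increase and $f_\varepsilon$ does not decrease. So we may assume that all $|v_i|\le2\sqrt d/\varepsilon$.

Add a constant so that $\max_ib_i=0$. Then $f\ge f_\varepsilon\ge-6d/\varepsilon$ on the cube, and pieces with $b_i<-8d/\varepsilon$ can be discarded. Round the remaining coefficients toward zero to multiples of $\varepsilon/(6d)$. This changes $f$ and $f_\varepsilon$ by at most $\varepsilon$ on the cube. Up to an error of $2\varepsilon$, the supremum is therefore over a fixed family $\mathcal N$ with $\ln|\mathcal N|\lesssim kd\ln(d/\varepsilon)$. Each member varies by at most $4d/\varepsilon$ on the cube.

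Let $\beta=(\varepsilon/(dk))^6$. Starting from the cube, repeatedly bisect the longest side of any box that has mass above $\beta$ and a side longer than $\beta$. There are $O(d\ln(1/\beta))$ levels, with at most $1/\beta$ bisections on each. This gives $(k/\varepsilon)^{O(1)}$ boxes.

The boxes of mass above $\beta$ have diameter at most $\beta\sqrt d$. By (3), they contribute at most $\beta^2d/(4\varepsilon)\le\varepsilon$ in total to any defect. In each other box $A$, apply Lemma 3.3 independently. Then $\mathbf ED_\varepsilon(f)\lesssim\varepsilon(1+\mathbb E|X|^2)$ for every $f$.

For $f\in\mathcal N$, the contribution of $A$ lies in a fixed interval of length $P(A)\cdot4d/\varepsilon$, and $\sum_AP(A)^2\le\beta$. Hoeffding's lemma gives
$$\mathbf E\max_{f\in\mathcal N}\big(D_\varepsilon(f)-\mathbf ED_\varepsilon(f)\big)\lesssim\frac d\varepsilon\sqrt{\beta\ln|\mathcal N|}\lesssim\varepsilon.\qquad∎$$

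General data may occupy arbitrarily many scales, but a $k$-piece function is sensitive to only a few of them.

**Lemma 3.5.** *Without any restriction on the support of $P$, there is a random threshold tree with at most $k^{O(1/\varepsilon^2)}$ leaves such that $\mathbf E\sup_fD_\varepsilon(f)\lesssim\varepsilon\,\mathbb E|X|^2$.*

*Proof.* Let $V=\mathbb E|X|^2$, which we may assume positive, and let $\delta=\varepsilon^3/(kd)$. For $h\in\mathbb Z$, call the shell $\{2^{h-1}<\|x\|_\infty\le2^h\}$ *heavy* if it contributes at least $\delta V$ to $V$. There are at most $1/\delta$ heavy shells.

Carve out their bounding cubes from the outside inward, using $2d$ cuts per cube. This gives $O(d/\delta)$ boxes. Each lies inside one heavy shell or misses all of them.

Inside a heavy shell, rescale by $2^{-h}$ and apply Lemma 3.4 to each box. Scaling $X$ by a factor scales $\sup_fD_\varepsilon(f)$ by its square, and $4^h\le4|X|^2$ in the shell. These boxes therefore contribute $O(\varepsilon V)$ to the expected supremum.

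Leave the other boxes uncut. Given $f$, let $i_0$ maximize $b_i-\frac\varepsilon2|v_i|^2$, and put $w_i=v_i-v_{i_0}$. Since $f\ge\ell_{i_0}$ and $\ell_{i_0}$ is affine, an uncut box $B$ contributes at most $\mathbb E[f_\varepsilon(X)-\ell_{i_0}(X);X\in B]$. By the choice of $i_0$,
$$\ell_i(x)-\varepsilon|v_i|^2-\ell_{i_0}(x)\le\langle x,w_i\rangle-\frac\varepsilon2\big(|v_i|^2+|v_{i_0}|^2\big)\le|x||w_i|-\frac\varepsilon4|w_i|^2 .$$
The right side is always at most $|x|^2/\varepsilon$. It is at most $\varepsilon|x|^2$ unless $\varepsilon|w_i|/4<|x|<|w_i|/\varepsilon$. These $k$ ranges meet $O(k\ln(d/\varepsilon))$ shells in total, and the uncut boxes meet no heavy shell. For every $f$, their contribution is therefore at most
$$\varepsilon V+O(k\ln(d/\varepsilon))\,\delta V/\varepsilon\lesssim\varepsilon V.\qquad∎$$

**Proposition 3.6.** *Let $P$ and $d$ be arbitrary. There are a random threshold tree with at most $k^{O(1/\varepsilon^2)}$ leaves and a random variable $\Xi\ge0$ with $\mathbf E\,\Xi\le\varepsilon\operatorname{Var}X$, such that*
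$$\mathbb E\min_i\big(|\bar X-c_i|^2-\psi_i\big)+\Delta\le\mathbb E\min_i\big((1+\varepsilon)|X-c_i|^2-\psi_i\big)+\Xi\tag{7}$$
*holds simultaneously for all $c_1,\dots,c_k\in\mathbb R^d$ and $\psi_1,\dots,\psi_k\in\mathbb R$.*

*Proof.* Translate so that $\mathbb EX=0$, and assume $V=\mathbb E|X|^2>0$. Let $s=\lceil k^2/\varepsilon^4\rceil\le(k/\varepsilon)^4$. Draw coordinates $j_1,\dots,j_s$ independently with probabilities $\pi_j=\mathbb EX_j^2/V$, and put $Y_l=X_{j_l}/\sqrt{s\pi_{j_l}}$. Then $\mathbb E|Y|^2=V$. Apply Lemma 3.5 to $Y$. Every cut on $Y$ is a cut on $X$.

Define maps into $L^2(P)$ by $Av=\langle X,v\rangle$ and $\tilde Av'=\langle Y,v'\rangle$. The operator $\tilde A\tilde A^*$ is an average of $s$ independent operators, each with mean $AA^*$ and Hilbert–Schmidt norm $V$. So $\eta=\|AA^*-\tilde A\tilde A^*\|_{\rm op}$ satisfies $\mathbf E\eta\le V/\sqrt s$.

Douglas's lemma [21] states that $AA^*\preceq FF^*$ implies $A=FK$ for a contraction $K$. Apply it to $F=[\tilde A,\sqrt\eta\,I]$, and let $G:\mathbb R^d\to\mathbb R^s$ be the first component of $K$. Then $\|G\|\le1$, and $R=X-G^\top Y$ satisfies $\mathbb E\langle R,u\rangle^2\le\eta|u|^2$ for all $u$. By Jensen's inequality, so does $\bar R=\bar X-G^\top\bar Y$.

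Given $f$, let $g(y)=f_\varepsilon(G^\top y)$. This is a $k$-piece function with slopes $Gv_i$, so $f_{2\varepsilon}(G^\top y)\le g_\varepsilon(y)$. Applying (3) twice, with the maximum bounded by the sum, gives
$$\mathbb Ef_{3\varepsilon}(X)\le\mathbb Eg_\varepsilon(Y)+\frac{k\eta}{4\varepsilon},\qquad\mathbb Eg(\bar Y)\le\mathbb Ef(\bar X)+\frac{k\eta}{4\varepsilon}.$$
Hence $D^*=\sup_fD_{3\varepsilon}(f)$ satisfies $\mathbf ED^*\lesssim\varepsilon V$.

Now take $v_i=2c_i$ and $b_i=\psi_i-|c_i|^2$. The left side of (7) equals
$$V-\mathbb Ef(\bar X)\le V-\mathbb Ef_{3\varepsilon}(X)+D^*=\mathbb E\min_i\big(|X-c_i|^2-\psi_i+12\varepsilon|c_i|^2\big)+D^*.$$
Since $|c_i|^2\le2|X-c_i|^2+2|X|^2$, inequality (7) holds with factor $1+24\varepsilon$ and $\Xi=24\varepsilon V+D^*$. Dividing $\varepsilon$ by an absolute constant finishes the proof. ∎

**From the variance to the optimal cost.** The error in (7) scales with the variance, which may be far larger than $\mathrm{OPT}$. Steps 1 and 2 of Algorithm 1 close this gap with polynomially many boxes.

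**Lemma 3.7.** *Given a set $Z$ of $k$ points, one can sample a threshold tree with $k^{O(1)}$ leaves in expectation, each carrying a list of $O(\log k)$ points, such that the list $Z_x$ reached by any $x$ satisfies*
$$\mathbf E\operatorname{dist}(x,Z_x)^2\lesssim\operatorname{dist}(x,Z)^2 .$$

*Proof.* Each node holds weights $w(z)\in\{0\}\cup[1/k,1]$, initially all $1$, with total $W$. A point is *live* if its weight is positive. A node with at most one live point is a leaf, and that point, if there is one, joins the list.

Each internal node also holds a pivot $y$. At the root, and whenever $W$ has fallen below $3/4$ of its value at the last reset, we reset $y$ to a coordinatewise weighted median and add it to the list. Internal nodes have $1/k\le W\le k$, so every list has length $O(\log k)$.

For a coordinate $j$ and a sign $\omega$, write $x^{j,\omega}=\omega(x_j-y_j)$. For $t>0$, let $F(t)$ be the fraction of the current weight on points with $z^{j,\omega}>t$. The reset rule gives $F(t)\in\{0\}\cup[k^{-2},2/3]$.

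Put $\varphi=F(t/2)$. Draw $(j,\omega,t)$ with density $t/(\Lambda\ln(1/\varphi))$ on the set where $\varphi>0$, where $\Lambda$ is the normalizing constant. Test whether $x^{j,\omega}>t$, and update the weights:

- In the *yes* child, multiply $w(z)$ by $\varphi$ whenever $z^{j,\omega}\le t/2$.
- In the *no* child, multiply $w(z)$ by $1/2$ whenever $z^{j,\omega}>2t$.

Then set weights below $1/k$ to zero. Since $\varphi(2-\varphi)\le\varphi^{1/4}$ for $\varphi\le2/3$,
$$W_{\rm yes}\le\varphi^{1/4}W,\qquad W_{\rm no}\le\big(1-F(2t)/2\big)W.\tag{8}$$

*Size.* Substituting $t=u/4$ and using $F(u/8)\ge F(u/2)$ gives
$$\int\frac{tF(2t)}{\ln(1/F(t/2))}\,dt\ge\frac1{16}\int\frac{uF(u/2)}{\ln(1/F(u/2))}\,du .$$
Thus $\mathbf EF(2t)\ge\mathbf E\varphi/16$. Also $\varphi^{12}\le\varphi/64$, so (8) implies
$$\mathbf E\big[W_{\rm yes}^{48}+W_{\rm no}^{48}\big]\le\Big(1-\frac{\mathbf E\varphi}{64}\Big)W^{48}\le\Big(1-\frac1{64k^2}\Big)W^{48}.$$
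Summing over depths, the expected sum of $W^{48}$ over all nodes is at most $64k^{50}$. Internal nodes have $W\ge1/k$, so their expected number is $k^{O(1)}$.

*Cost.* Fix $x$, let $z$ be a nearest point of $Z$, and put $e_j=|x_j-z_j|$ and $\rho=|x-z|$. At the $i$th internal node on the path of $x$, let $\rho_i=|x-y|$ and let $\Lambda_i$ be the normalizing constant. Let $\zeta_i$ be minus the logarithm of the factor that the update rule assigns to $z$. Let $\chi_i=\ln(1/\varphi)$ if $x$ answers yes, and $\chi_i=0$ otherwise.

By (8), the terms $\chi_i$ other than the last sum to at most $8\ln k$. The last is at most $2\ln k$. So $\sum_i\chi_i\le10\ln k$.

A yes answer penalizes $z$ only if $t<2e_j$, and a no answer only if $t<e_j$. In each case only one sign is possible. As $\ln2/\ln(1/\varphi)\le2$,
$$\mathbf E[\zeta_i\mid\text{past}]\le3\rho^2/\Lambda_i .$$

Call step $i$ *relevant* if $z$ is live before the step and $\rho_i\ge2\rho$. At such a step, every $t<|x_j-y_j|-e_j$, taken with the sign of $x_j-y_j$, has $\varphi>0$ and produces a yes answer. Hence
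$$\mathbf E[\chi_i\mid\text{past}]\ge\frac1{2\Lambda_i}\sum_j\big(|x_j-y_j|-e_j\big)_+^2\ge\frac{(\rho_i-\rho)^2}{2\Lambda_i}\ge\frac{\rho_i^2}{8\Lambda_i}.$$

If $z$ survives, or if some $\rho_i<2\rho$, then $\operatorname{dist}(x,Z_x)\le2\rho$. Otherwise the relevant $\zeta_i$ sum to more than $\ln k$. Every pivot is in the list, so in all cases
$$\operatorname{dist}(x,Z_x)^2\le4\rho^2+\frac1{\ln k}\sum_{i\text{ relevant}}\rho_i^2\zeta_i .$$
At a relevant step, $\rho_i^2\,\mathbf E[\zeta_i\mid\text{past}]\le24\rho^2\,\mathbf E[\chi_i\mid\text{past}]$. The expectation of the right side is therefore at most $244\rho^2$. ∎

**Proposition 3.8.** *Given $k$ points $Z$, there is a random threshold tree with $k^{O(1)}$ leaves in expectation and $\mathbf E\Delta\lesssim L(P,Z)$.*

*Proof.* Work inside a leaf of Lemma 3.7, and pad its list $Z'$ to $S=O(\log k)$ points, with $S\ge3$. Let $L'$ be the cost of $Z'$ in this leaf. Fact 2.1 gives a partition with $O(S)$ cells in expectation and $\mathbf E\Delta\lesssim SL'$.

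Apply Proposition 3.6 in every cell, with $S$ in place of $k$ and $\varepsilon=1/2$. Using (7) with centers $Z'$ and $\psi=0$, we get
$$\mathbf E\Delta_{\rm new}\le\tfrac32L'+\tfrac12\Delta_{\rm old}.$$
After $O(\log S)$ such rounds, $\mathbf E\Delta\lesssim L'$. The rounds multiply the number of cells by $S^{O(\log S)}\le k^{O(1)}$. Averaging over the leaves and using Lemma 3.7 proves the claim. ∎

The main theorem follows from the two propositions.

**Theorem 3.9.** *For every $k\ge2$, every $\varepsilon\in(0,1/2]$, and every finitely supported $P$ in any dimension, there is a threshold tree with $k^{O(1/\varepsilon^2)}$ leaves that is a $(k,\varepsilon)$-box coreset. Algorithm 1 returns one with probability at least $5/6$.*

*If $C$ is a $\gamma$-approximate $k$-means solution for $\bar P$, then assigning each box to the center nearest its centroid costs at most $(1+\varepsilon)\gamma\,\mathrm{OPT}$.*

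*Proof.* Let $L(P,Z)=O(\mathrm{OPT})$. For the existence statement, take $Z$ optimal. Apply Proposition 3.6, with accuracy $\varepsilon'$, in each cell of Proposition 3.8. Averaging over the cells gives (7) for $P$, with factor $1+\varepsilon'$ and $\mathbf E\,\Xi=O(\varepsilon'\mathrm{OPT})$.

Take $\varepsilon'\le\varepsilon/2$ to be a sufficiently small constant multiple of $\varepsilon$. By Markov's inequality, with probability at least $5/6$ the tree has $k^{O(1/\varepsilon^2)}$ leaves and $\Xi\le\frac\varepsilon2\mathrm{OPT}$.

Let $M=\sum_iM_i\delta_{c_i}$. By linear programming duality, some $\psi$ satisfies
$$\mathsf W_2^2(\bar P,M)=\mathbb E\min_i\big(|\bar X-c_i|^2-\psi_i\big)+\sum_iM_i\psi_i .$$
Use this $\psi$ in (7). On the right side, bound the minimum by the index drawn from an optimal coupling of $P$ and $M$. The terms $\sum_iM_i\psi_i$ cancel, leaving
$$\mathsf W_2^2(\bar P,M)+\Delta\le(1+\varepsilon')\mathsf W_2^2(P,M)+\Xi .$$
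Since $\mathrm{OPT}\le\mathsf W_2^2(P,M)$, this proves (1).

Finally, let $C^*$ be optimal for $P$. By (2),
$$L_{\mathcal B}(C)\le\gamma L(\bar P,C^*)+\Delta\le\gamma L_{\mathcal B}(C^*)\le(1+\varepsilon)\gamma\,\mathrm{OPT}.\qquad∎$$

## 4. Box coresets over relational data

Let $P$ be the distribution of the feature vector of a uniformly random result of a natural join.

### 4.1 Categorical variables

A cut on a one-hot coordinate is an equality predicate on the underlying attribute, so it is still a filter on a table. The bound in Theorem 3.9 does not involve $d$, so it is unaffected by the number of categories.

### 4.2 Query structure

The join results in one box form the same join over filtered tables. Each cluster in Theorem 3.9 is therefore a disjoint union of joins with the original hypergraph. Its size, centroid and cost can be computed exactly with one aggregate per box. The same holds for any other sum-product aggregate.

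This gives a way around the weighting problem of [1]. For any $k$ centers, even ones chosen after the coreset was built, (2) supplies an assignment within $1+\varepsilon$ of the best one. Its cluster weights are sums of stored counts.

### 4.3 Runtime analysis

We count real arithmetic, logarithms, square roots and uniform random draws at unit cost. Let $|Q|$ be the size of the query, including its encoded features.

**Theorem 4.1.** *Given a constant-factor solution $Z$, a $(k,\varepsilon)$-box coreset of a join can be computed with probability at least $3/4$ in time*
$$k^{O(1/\varepsilon^2)}\cdot\mathrm{poly}(|Q|)\cdot\tilde O(N^{\mathsf{fhtw}}).$$
*For acyclic joins and fixed $\varepsilon$, the whole computation, including finding $Z$, takes randomized time polynomial in $N$, $|Q|$ and $k$.*

*Proof.* Fact 2.1, Lemma 3.7 and stage 1 of Lemma 3.3 do not access the data. The density in Lemma 3.7 is piecewise linear with $O(dk)$ pieces, so it can be sampled in polynomial time.

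The other steps use only masses and coordinatewise first and second moments within boxes. The map $G$ and the family $\mathcal N$ occur only in the analysis. Apart from locating the heavy shells, the construction therefore uses $k^{O(1/\varepsilon^2)}$ box aggregates in expectation.

To locate the heavy shells, consider the monotone function $h\mapsto\mathbb E[|Y|^2;\|Y\|_\infty\le2^h]$. It is evaluated by one box aggregate. It can change only at $O(sN)$ indices, which are determined by the column values. At each heavy shell it crosses a multiple of $\delta V$. Binary search thus finds all heavy shells with $O(\delta^{-1}\log(sN))$ aggregates.

Evaluate the aggregates as in Section 2.1, and abort if the running time exceeds twelve times the bound on its expectation. For acyclic joins, [3, Theorem 1.1] finds a constant-factor solution in polynomial time with high probability. ∎

## 5. Lower bounds

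A grid cannot replace the tree. Put nearly all the mass on $0,e_1,\dots,e_{k-1}$, and a vanishing mass on the other vertices of $\{0,1\}^{k-1}$. A product of coordinate partitions with bounded loss must split every coordinate, so it has $2^{k-1}$ nonempty cells.

For general partitions, the bound of Theorem 3.9 is optimal in two senses.

**Theorem 5.1.** *Let $k\ge2$ and $0<\varepsilon\le1/7$.*

*(a) There is a data set for which every partition satisfying (2), with cells of any shape, has $k^{\Omega(1/\varepsilon^2)}$ cells.*

*(b) There is a data set for which every partition into boxes with $\min_{|C|\le k}L_{\mathcal B}(C)\le(1+\varepsilon)\mathrm{OPT}$ has $k^{\Omega(1/\varepsilon^2)}$ boxes.*

*Proof.* Let $h=\lfloor\log_2k\rfloor$, $n=\lfloor1/(48\varepsilon^2)\rfloor\ge1$ and $d=hn$. Let $X$ be uniform on $\{\pm1\}^d$. Divide the coordinates into $h$ blocks of size $n$, and let $C$ consist of the $2^h$ sign vectors that are constant on each block.

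A sum of $n$ random signs has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{n/3}$. Hence
$$\mathbb E\max_{c\in C}\langle X,c\rangle\ge h\sqrt{n/3},\qquad L(P,C)\le2d .$$

Suppose a partition has $K\le e^{hn/24}$ cells and satisfies
$$\mathbb E\max_{c\in C}\langle\bar X,c\rangle\le\sqrt{2h\ln K}.\tag{9}$$
All centers have the same norm, so
$$L_{\mathcal B}(C)-L(P,C)\ge2h\sqrt{n/3}-2\sqrt{2h\ln K}\ge h\sqrt{n/3}\ge4\varepsilon d.\tag{10}$$
This is at least twice the loss that (2) permits. Since $e^{hn/24}=k^{\Omega(1/\varepsilon^2)}$, the main task in both parts is to establish (9).

(a) A cell $B$ with centroid $\mu$ satisfies
$$e^{|\mu|^2}\le\mathbb E[e^{\langle X,\mu\rangle}\mid B]\le e^{|\mu|^2/2}/P(B).$$
Taking logarithms and averaging gives $\mathbb E|\bar X|^2\le2\ln K$.

Multiply all centers coordinatewise by one uniformly random sign vector. By symmetry, $L(P,C)$ is unchanged. For fixed $\mu$, the expectation of $\max_c\langle\mu,c\rangle$ is at most the sum of the norms of the blocks of $\mu$, which is at most $\sqrt h\,|\mu|$. Some choice of signs therefore satisfies (9), and (2) fails.

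(b) A box of positive mass meets the cube in a subcube. Let $\kappa$ be the number of fixed coordinates in the subcube containing $X$. That subcube has mass $2^{-\kappa}$, so $\mathbb E\kappa\le\log_2K$.

For a sign vector $c$ and $t>0$, conditioning on the box gives
$$(\cosh t)^d=\mathbb Ee^{t\langle X,c\rangle}=\mathbb E\big[e^{t\langle\bar X,c\rangle}(\cosh t)^{d-\kappa}\big].$$
Thus $\mathbb E\exp(t\langle\bar X,c\rangle-t^2\kappa/2)\le1$. Summing over $c\in C$ and using Jensen's inequality,
$$\mathbb E\max_{c\in C}\langle\bar X,c\rangle\le\frac{h\ln2}t+\frac t2\log_2K .$$
Optimizing $t$ gives (9), now for the fixed set $C$.

It remains to force the use of these centers. Extend $C$ to a set $C'$ of $k$ points by adding points at distance more than $2\sqrt d$ from the cube. Add an atom of weight $w$ at every point of $C'$. Normalization does not affect ratios, so we omit it.

The new optimum is at most $L(P,C)\le2d$. Any $k$ centers of cost at most $4d$ must include a point within $\sqrt{4d/w}$ of each point of $C'$. For large $w$ they are thus an arbitrarily small perturbation of $C'$. By (10), every assignment of at most $e^{hn/24}$ boxes to them costs at least $L(P,C)+4\varepsilon d-o(1)$ as $w\to\infty$. For large $w$, this exceeds $1+\varepsilon$ times the new optimum. ∎

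## 6. Conclusion

The counts, centroids and total within-cell variance of $k^{\Theta(1/\varepsilon^2)}$ boxes determine every $k$-means cost of a data set to within $1+\varepsilon$. In the worst case, cells of arbitrary shape can improve only the constant in the exponent. Over a join, clusters can therefore be near-optimal and still support exact aggregate queries.

The constants in our construction are large, and we make no claim about its practical speed. It would be useful to find a simple greedy splitting rule with the same guarantee, and to determine the corresponding bound for $k$-median.
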